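# Polynomial-Time Codes and Capacity Bounds for the Peak Limited and Band Limited Channel at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Additive White Gaussian Noise (AWGN) channel whose input is strictly band-limited and bounded in magnitude at every instant, in the low pass and band pass cases. At high Signal to Noise Ratio (SNR) the peak limit acts as a constant power efficiency $\gamma$, which we prove to be a limit of normalized volumes. We give a randomized construction of codes that obey both constraints exactly and come within $\varepsilon$ of the entropy power bound with this $\gamma$ at every SNR. Their gap to capacity is therefore at most $\varepsilon+o(1)$ as the SNR grows. The code length and the costs of construction, encoding and decoding are polynomial in $1/\varepsilon$ and $\log(2+\mathrm{SNR})$. We also prove $0.1596<\gamma<0.2055$ for low pass signals and $0.2665<\gamma<0.3277$ for band pass signals. The lower bounds establish both conjectures of Peleg and Shamai. The upper bounds lie below those obtained from the Nyquist-rate samples.

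**Keywords:** peak power; band limited; capacity; shaping; polar codes; convex bodies

## 1 Introduction

We consider the Peak-Power Limited (PPL) channel, in which a band-limited waveform must stay below a given amplitude at all times. It models a transmitter whose amplifier is linear up to saturation. Shannon [1] posed the problem of its capacity. At high SNR the loss relative to the Average Power Limited (APL) channel is expressed by a power efficiency $\gamma$.

Shannon limited only the Nyquist-rate samples and obtained $\gamma\le 2/\pi e$ for low pass signals. The band pass analogue is $\gamma\le1/e$ [4]. The lower bounds of [1], [2] and [3] use independent symbols with a shaping pulse. They reach $0.0447$ for low pass and $0.0284$ for band pass signals.

Peleg and Shamai [4] related $\gamma$ to the volume of the convex body of peak-limited periodic signals. Their simulations gave about $0.18$ and $0.285$, and they conjectured the bounds $\gamma>0.15$ and $\gamma>0.245$. They also asked for sharper upper bounds, and for modulation and coding that approach capacity. The difficulty is that the useful signals are a vanishing fraction of all symbol sequences. Merhav and Shamai [5] computed volume exponents for additive and sliding-window constraints. The PPL constraint is not of that kind, since the waveform at one instant depends on all the samples.

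We address these questions with three results.

- Theorem 1 shows that the volumes of [4] converge at a polynomial rate, and that their limit determines the high-SNR capacity of the strictly band-limited channel.
- Theorem 2, the main result, gives codes that attain this capacity asymptotically in SNR, with complexity polynomial in the inverse gap. The construction does not need the value of $\gamma$. Concatenation with an exhaustively searched inner code would cost at least exponential time in the inverse gap.
- Theorem 3 proves both conjectures and determines $\gamma$ within 1.1 dB for low pass and 0.9 dB for band pass signals.

The codes rest on convexity. For an input that is uniform on the body, the conditional laws needed by the transmitter and the receiver are all log-concave, so random walks can sample them [10], [11]. We feed the resulting probabilities to a multilevel version of the polar codes of Arıkan [6] and Honda and Yamamoto [7]. The speed of polarization comes from [8] and [9]. Approximate counting was used earlier for source coding in [12].

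The lower bounds come from an exact product formula for a weighted volume of the body. Its proof adapts the factorization of paraunitary filters [13], and it resembles the Mahler measure integrals of Chern and Vaaler [14]. The upper bounds apply Ball's Fourier method for sections of cubes [15] twice.

Notation: Logarithms are natural unless stated otherwise, $h$ is differential entropy, $E$ is expectation and $|\cdot|$ is the Euclidean norm. TV stands for total variation distance. Constants in $O(\cdot)$ are absolute, except in Appendix A.3.

## 2 System model

We set the peak power and the Nyquist interval to 1. The input takes values in $R^d$, with $d=1$ for low pass signals and $d=2$ for the complex envelope of band pass signals. It is *admissible* if its spectrum lies in $[-\frac12,\frac12]$ and $|x(t)|\le1$ for all real $t$. Each real component is received in independent white noise of two-sided spectral density $\sigma^2=1/(d\rho)$, where $\rho$ is the SNR. The APL capacity is then $\frac d2\log(1+\rho)$.

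The PPL capacity per Nyquist interval is

$$C(\rho)=\lim_{T\to\infty}\frac1T\sup I\big(x;\,y(t),\ 0\le t\le T\big),$$

with the supremum over random admissible inputs. The supremum is subadditive in $T$, so the limit exists and equals the infimum over $T$. A code of duration $T$ has admissible codewords and is decoded from the output on $[0,T]$.

Let $N=2m+1$ and $k=Nd$. We identify an $R^d$-valued trigonometric polynomial of degree at most $m$ with its vector of $N$ equispaced samples in $R^k$. Following [4], define

$$K_N=\{x:\ |x(\theta)|\le1\text{ for all }\theta\},\qquad \gamma_N=\frac{d}{2\pi e}\,\mathrm{vol}(K_N)^{2/k}. \tag{1}$$

The body $K_N$ is convex and symmetric. It lies in the ball of radius $\sqrt N$, so $\gamma_N\le1$. Each component of $x(\theta)$ is the inner product of the sample vector with a unit vector.

## 3 Analysis

### 3.1 From periodic blocks to band-limited signals

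For $0<\eta\le\frac12$ and an integer $j\ge2$, put $G=2j/\eta$. Let $\kappa$ be the probability density proportional to $\mathrm{sinc}^{2j}(t/G)$, where $\mathrm{sinc}\,u=\sin(\pi u)/\pi u$. Its spectrum lies in $[-\eta/2,\eta/2]$. Its mass outside $[-G,G]$ is at most $4^{-j}$, because $|\mathrm{sinc}\,u|\le1/\pi|u|$ everywhere and $\mathrm{sinc}\,u\ge2/\pi$ for $|u|\le\frac12$.

Put $T=N/(1-\eta)$, $L=T+2G$ and $w=1_{[0,L]}*\kappa$. Blocks $X_0,X_1,\ldots\in K_N$ are transmitted as

$$x(t)=\sum_l w(t-lL)\,X_l(2\pi t/T). \tag{2}$$

The shifted windows are nonnegative and sum to at most 1, and $m/T<(1-\eta)/2$. Hence $x$ is admissible.

On $[lL+G,\,lL+G+T]$ the signal differs from $X_l(2\pi t/T)$ by at most $2\cdot4^{-j}$. Correlating the output on this interval with the trigonometric basis, and rescaling, gives

$$Y_l=X_l+Z_l+E_l,\qquad |E_l|\le2\cdot4^{-j}\sqrt N. \tag{3}$$

The $Z_l$ are independent white Gaussian vectors of variance $\sigma_0^2=(1-\eta)\sigma^2$ per coordinate. The term $E_l$ is a function of the transmitted blocks.

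### 3.2 The capacity at high SNR

**Theorem 1.** *For $d=1,2$ the limit $\gamma=\lim\gamma_N$ over odd $N$ exists and is positive. Moreover $\log(\gamma_N/\gamma)=O(N^{-1/10})$, and as $\rho\to\infty$,*

$$C(\rho)=\tfrac d2\log(\gamma\rho)+O\big(\rho^{-1/3}\sqrt{\log\rho}\big).$$

**Proof.** We show that for large $\rho$ and all odd $N\ge\rho^3$,

$$C(\rho)=\tfrac d2\log(\gamma_N\rho)+O\big(\rho^{-1/3}\sqrt{\log\rho}\big). \tag{4}$$

Applying (4) to $N$ and to $N'>N$, with $\rho=N^{1/3}$, shows that $\log\gamma_N$ is a Cauchy sequence with the stated rate. Letting $N\to\infty$ in (4) then proves the theorem.

*Lower bound.* Use (2) with independent blocks uniform on $K_N$, with $\eta=1/\rho$ and $j=\lceil2\log\rho\rceil$. By (3), $E|Y_l-X_l|^2\le k\sigma^2(1+O(1/\rho))$. Thus

$$I(X_l;Y_l)\ge h(X_l)-h(Y_l-X_l)\ge\tfrac k2\big[\log(\gamma_N\rho)-O(1/\rho)\big].$$

For independent blocks the total information is at least the sum of these terms. Since $N/L=1-O(1/\rho)$, $\gamma_N\le1$ and $C\ge0$, the lower bound follows.

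*Upper bound.* Now take $\eta=1/\rho$, $j=2$, $T=2m/(1+\eta)$ and $w=1_{[0,T]}*\kappa$. For admissible $x$ put

$$\tilde x(t)=\sum_{l\in\mathbb Z} w(t+lT)\,x(t+lT).$$

This function has period $T$, degree at most $m$ and magnitude at most 1. On $[0,T]$ we have $|\tilde x-x|\le2(1-w)$. So the energy of $\tilde x-x$ there is at most $4\int|t|\kappa(t)\,dt=O(\rho)$.

Expand the output on $[0,T]$ in an orthonormal basis that begins with the $k$ periodic interpolation functions. The later coordinates carry signal energy $O(\rho)$, and hence at most $O(\rho^2)$ nats. The first $k$ coordinates form a vector

$$Y=\tilde X+Z',\qquad \tilde X\in\sqrt{T/N}\,K_N\subset K_N,\qquad E|Z'|^2\le k\sigma^2+O(\rho).$$

Let $a=\rho^{-1/3}$ and $\delta=2a\sqrt{\log\rho}$, and let $P_a$ be the centered Gaussian measure of covariance $a^2I$. The function

$$q(y)=P_a\big(y+(1+\delta)K_N\big)\big/\mathrm{vol}\big((1+\delta)K_N\big)$$

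is a probability density. Convexity and symmetry give

$$P_a\big(Y+(1+\delta)K_N\big)\ge P_a(Z'+\delta K_N)\ge e^{-|Z'|^2/2a^2}P_a(\delta K_N).$$

The maximum modulus of a real trigonometric polynomial of degree $m$ is at most $\sqrt2$ times its maximum modulus on $2N$ equispaced points [18]. So $\delta K_N$ contains the set on which $2k$ unit functionals have modulus at most $\delta/2$. By Šidák's inequality [17], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $P_a(\delta K_N)\ge(1-\rho^{-1/2})^{2k}$, and

$$h(Y)\le-E\log q(Y)\le\log\mathrm{vol}(K_N)+O\big(N\rho^{-1/3}\sqrt{\log\rho}\big).$$

Subtract the noise entropy, add $O(\rho^2)$ and divide by $T=N(1-O(1/\rho))$. This proves (4). ∎

Together with the volume algorithm of [10], Theorem 1 allows $\gamma$ to be estimated to relative error $\varepsilon$ in randomized time polynomial in $1/\varepsilon$.

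## 4 Modulation and coding

The modulator (2) and the correlator (3) are fixed linear operations. The encoder computes the vectors $X_l$ from the message, and the decoder computes the message from the vectors $Y_l$.

**Theorem 2.** *Let $d\in\{1,2\}$, $\rho>0$ and $0<\varepsilon<\frac12$. A randomized algorithm produces a code, with a deterministic encoder and decoder, all of whose codewords are admissible. With probability at least $1-\varepsilon$, the average error probability of the code is at most $\varepsilon$ and its rate satisfies*

$$R\ge\tfrac d2\log(1+\gamma\rho)-\varepsilon. \tag{5}$$

*The duration of the code and the times for construction, encoding and decoding are bounded by a fixed polynomial in $1/\varepsilon$ and $\log(2+\rho)$.*

By Theorem 1, the gap to capacity at large $\rho$ is at most $\varepsilon+O(\rho^{-1/3}\sqrt{\log\rho})$. By Fano's inequality, $C(\rho)\ge\frac d2\log(1+\gamma\rho)$ at every SNR.

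### 4.1 Two tools

The first tool is log-concave sampling [10], [11]. Suppose we are given a bounded rational polytope with nonempty interior, a rational vector $y$ and a rational $\lambda\ge0$. Then the density proportional to $e^{-\lambda|x-y|^2}$ on the polytope can be sampled within TV $\alpha$, in time polynomial in the input length and $1/\alpha$. Convex quadratic programming supplies the starting point.

The second tool is polarization with constants that do not depend on the source. Appendix B derives it from [8] and [9].

**Lemma 1.** *There is an absolute $c>0$ with the following property. Take $n=2^\nu$ independent copies of a bit $B$ with arbitrary side information $S$, and let $U^n$ be the polar transform of $B^n$. Then all but $O(n^{1-c})$ of the entropies $H(U_u|U^{u-1},S^n)$, in bits, are within $n^{-8}$ of $0$ or $1$.*

### 4.2 Proof of Theorem 2

**Parameters.** We may assume $\rho\ge\varepsilon$, since (5) is trivial otherwise. Let $N$ be the first odd integer above $N_0(\varepsilon^{-1}\log(2+\rho))^{20}$, where $N_0$ is a large constant. In (2) take $\eta=N^{-1/4}$ and $j=\lceil N^{1/4}\rceil$, so that $L=N(1+O(N^{-1/4}))$. Put $r=kN$, and let $n$ be the least power of two with $n\ge r$ and $n^c\ge r$. A codeword will consist of $n$ blocks.

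Call a quantity *negligible* if it decays faster than every power of $N$. Since $\rho\le\exp(N^{1/20})$, both $(1+\rho)4^{-j}$ and $(1+\rho)2^{-N}$ are negligible.

Choose a rational polytope $Q$ of polynomial description length with $(1-1/N)K_N\subset Q\subset K_N$. To do so, impose $v\cdot x(\theta)\le1-1/(2N)$ on polynomially fine grids of times $\theta$ and unit vectors $v$, and round the coefficients. Bernstein's inequality controls the signal between grid points.

**The ideal model.** Let $X$ be uniform on $Q$ and $Y=X+Z$, with $Z$ as in (3). Let $B=(B_1,\ldots,B_r)$ list the first $N$ binary digits of $(\xi+1)/2$ for each coordinate $\xi$ of $X$. Thus $B$ names a small cube containing $X$, and $I(X;Y|B)$ is negligible. The entropy power inequality gives

$$I(B;Y)\ge\tfrac k2\log\big(1+(1-1/N)^2\gamma_N\rho\big)-1. \tag{6}$$

Take $n$ independent copies of $(X,Y)$. For each level $i\le r$, apply the polar transform to the $n$ copies of $B_i$. List the resulting bits level by level as $U_1,\ldots,U_{rn}$, and put

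$$p_u=P(U_u=1|U^{u-1}),\qquad q_u=P(U_u=1|U^{u-1},Y^n).$$

In bits, the chain rule reads

$$\sum_u\big[H(U_u|U^{u-1})-H(U_u|U^{u-1},Y^n)\big]=nI(B;Y)/\log2.$$

Call $u$ *good* if the first entropy is at least $1-n^{-8}$ and the second is at most $n^{-8}$. Apply Lemma 1 at each level, once with $S=B^{i-1}$ and once with $S=(B^{i-1},Y)$. Apart from $O(rn^{1-c})=O(n)$ exceptions, an index that is not good contributes at most $n^{-8}$ to the sum. So there are at least $nI(B;Y)/\log2-O(n)$ good indices. Each of them satisfies

$$E|p_u-\tfrac12|\le n^{-4},\qquad E\min(q_u,1-q_u)\le n^{-4}. \tag{7}$$

**Computing the probabilities.** Given $B^{i-1}$, the vector $X$ is uniform on the intersection of $Q$ with a box. Given also $Y$, it has density proportional to $\exp(-|x-Y|^2/2\sigma_0^2)$ on that polytope. Sampling therefore gives estimates of

$$P(B_i=1|B^{i-1})\quad\text{and}\quad P(B_i=1|B^{i-1},Y)$$

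with mean absolute error at most $n^{-6}$, in polynomial time. We keep the estimates strictly between 0 and 1, and return $\frac12$ if the polytope has no interior. We clip the coordinates of $Y$ at $\pm N^2$, and round them and $\sigma_0^{-2}$ to $N$ binary places. This adds a negligible mean error.

The random bits of the sampler are drawn once for each block and level, and are stored as part of the code. Equal arguments thus give equal estimates at the two ends.

Insert the estimates into the successive cancellation recursion [6] to obtain $\hat p_u$ and $\hat q_u$. At a given level, these are the exact conditional probabilities for a product law whose mean TV distance from the true one is at most $n^{-5}$. For any two laws, the mean difference of a conditional bit probability is at most twice their TV distance. Hence, in the ideal model,

$$E|\hat p_u-p_u|\le2n^{-5},\qquad E|\hat q_u-q_u|\le2n^{-5}. \tag{8}$$

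**Construction.** Simulate the ideal model $n^{11}$ times with fresh randomness, sampling each block within TV $n^{-6}$. Use $\hat p_u$ and $\hat q_u$ to estimate the two expectations in (7). Let $\mathcal I$ be the set of indices for which both estimates are at most $2n^{-4}$.

By (8) and Hoeffding's inequality, with probability at least $1-1/n$ the set $\mathcal I$ contains every good index, and both expectations are at most $3n^{-4}$ on $\mathcal I$. Assume this event. Finally, draw and store independent uniform thresholds $\omega_u\in[0,1]$, each to $N$ binary places.

**Encoder.** Generate the bits in order. For $u\in\mathcal I$, let $U_u$ be the next message bit. For $u\notin\mathcal I$, let $U_u=1$ exactly when $\omega_u<\hat p_u$. Invert the polar transform after each level.

At the end, every block has $r$ digits that name a cube. By linear programming choose a point $X_l$ of $Q$ in this cube, or put $X_l=0$ if there is none. Transmit (2), which is admissible in all cases.

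**Decoder.** Proceed in the same order, using earlier decisions in place of the true bits. For $u\in\mathcal I$, decide 1 exactly when $\hat q_u>\frac12$. For $u\notin\mathcal I$, repeat the rule of the encoder.

**Error probability.** The first wrong decision can occur only in $\mathcal I$. So an error implies the following event $\mathcal E$: for some $u\in\mathcal I$, the decision computed from the true $U^{u-1}$ differs from $U_u$. This event depends only on $U$, $Y^n$ and the sampler bits. In the ideal model,

$$P(\mathcal E)\le\sum_{u\in\mathcal I}\big(E\min(q_u,1-q_u)+2E|\hat q_u-q_u|\big)=O(rn^{-3}).$$

Now compare the actual system with the ideal model, averaging over the message and the thresholds. The encoder draws $U_u=1$ with probability $\frac12$ on $\mathcal I$, and with probability $\hat p_u$ elsewhere, up to a negligible error. Coupling bit by bit shows that the two laws of $U$ have mean TV distance $O(rn^{-3})$.

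When the two sequences $U$ agree, the actual and ideal blocks lie in the same cubes. By (3), the means of the two Gaussian outputs then differ by at most

$$\sqrt n\,\big(2^{1-N}\sqrt k+2\cdot4^{-j}\sqrt N\big).$$

This is a negligible multiple of $\sigma_0$. The error probability, averaged over the stored random bits, is therefore $O(1/n)$. By Markov's inequality it is at most $n^{-1/2}$, except with probability $O(n^{-1/2})$ over the whole construction. Both numbers are below $\varepsilon$.

**Rate and complexity.** By (6) and Theorem 1,

$$R=\frac{|\mathcal I|\log2}{nL}\ge\tfrac d2\log(1+\gamma\rho)-O(N^{-1/10})-O\big(N^{-1/4}\log(2+\rho)\big).$$

This gives (5). Every step takes time polynomial in $N$. ∎

## 5 Bounds for low pass and band pass signals

**Theorem 3.** *For low pass signals,*

$$0.1596<\gamma\le\frac{4}{3^{3/4}\pi e}<0.2055.$$

*For band pass signals,*

$$0.2665<\gamma\le\frac{2^{3/2}}{3^{3/4}e}\Big(1-\frac{29}{4\pi^2}\Big)^{1/4}<0.3277.$$

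*In particular, Conjectures 1 and 2 of [4] hold.*

### 5.1 Lower bounds

Here and in Appendix A, $dx$ is Lebesgue measure for the mean-square norm of a trigonometric polynomial. Thus $\mathrm{vol}(K_N)=N^{k/2}\int_{K_N}dx$.

A positive trigonometric polynomial $v$ factors as

$$v(\theta)=\mathcal M(v)\prod_i|e^{i\theta}-\zeta_i|^2,\qquad|\zeta_i|<1,$$

where $\log\mathcal M(v)$ is the mean of $\log v$. Define

$$F_s(v)=\mathcal M(v)^s\prod_i\big(1-|\zeta_i|^{2s}\big).$$

The next two lemmas are proved in Appendix A.

**Lemma 2.** *For odd $N$ and $s\ge1$,*

$$J(s):=\int_{K_N}F_s(1-|x|^2)\,dx=\pi^{k/2}\,\frac{\Gamma(s)}{\Gamma(s+k/2)}\prod_{j=1}^N\frac{s}{s+jd/2}. \tag{9}$$

**Lemma 3.** *Fix $\mu>0$, put $s=\mu k/2$, and let $x$ have density $F_s(1-|x|^2)/J(s)$ on $K_N$. Then $\Lambda_N=-E\log(1-|x(0)|^2)$ satisfies $\liminf\Lambda_N\ge\Lambda$, where*

$$\Lambda=\tfrac53-2\log2-\tfrac7{20}\Big(\frac\mu{1+\mu}\Big)^5\quad(d=1),\qquad \Lambda=\tfrac12-\tfrac23\Big(\frac\mu{1+\mu}\Big)^3\quad(d=2).$$

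We bound the volume by the entropy of this density. The density is invariant under time shifts, so $-E\log\mathcal M(1-|x|^2)=\Lambda_N$. For the $N-1$ roots of $1-|x|^2$ put $t_i=-2s\log|\zeta_i|$, and let

$$g(t)=-\log(1-e^{-t}),\qquad b(t)=\frac t{e^t-1}.$$

Then

$$\log\int_{K_N}dx\ \ge\ h(x)=\log J(s)+s\Lambda_N+E\sum_ig(t_i). \tag{10}$$

Differentiating the integral in (9) gives

$$E\sum_ib(t_i)=s\big(\Lambda_N+J'(s)/J(s)\big). \tag{11}$$

The function $b$ decreases, and $dg/db=\big(t/(1-e^{-t})-1\big)^{-1}$ is positive and decreases in $t$. So $g$ is an increasing convex function of $b$. Jensen's inequality and (11) therefore bound the last term of (10) from below.

By (9) and Stirling's formula, $\log\frac k{2\pi e}+\frac2k\log J(s)\to W$ and $J'(s)/J(s)\to W'$, where

$$W=\tfrac2d(1+\log\mu)-\big(1+\tfrac2d\big)\big[(1+\mu)\log(1+\mu)-\mu\log\mu\big],$$

$$W'=\tfrac2{d\mu}-\big(1+\tfrac2d\big)\log\big(1+\tfrac1\mu\big).$$

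Put $\bar b=\frac{d\mu}2(\Lambda+W')$. For every $t_0$ with $b(t_0)<\bar b$ we obtain

$$\log\gamma\ge W+\mu\Lambda+\tfrac2d\,g(t_0). \tag{12}$$

We evaluate this at the following parameters.

| $d$ | $\mu$ | $W$ | $W'$ | $\Lambda$ | $\bar b$ | $t_0$ | $b(t_0)$ | $g(t_0)$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 5/4 | −2.19070 | −0.16336 | 0.26185 | 0.06156 | 4.25 | 0.06150 | 0.01437 |
| 2 | 1/2 | −1.60269 | −0.19722 | 0.47531 | 0.13904 | 3.17 | 0.13899 | 0.04291 |

The right side of (12) exceeds $-1.8347$ for $d=1$ and $-1.3222$ for $d=2$. This proves the lower bounds.

### 5.2 Upper bounds

For a subspace $H\subset R^M$, let $\int_H$ denote integration over $H^d$, whose points we view as $(x_1,\ldots,x_M)$ with $x_j\in R^d$. We use two facts.

First, suppose $H$ is invariant under cyclic shifts, so that its projector has a constant diagonal. For $f\ge0$, the geometric Brascamp–Lieb inequality [15], [16] states that

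$$\int_H\prod_jf(x_j)\le\Big(p^{d/2}\int_{R^d}f^p\Big)^{\dim H},\qquad p=\frac M{\dim H}. \tag{13}$$

Second, with the Fourier kernel $e^{-2\pi ix\cdot\xi}$, inversion gives $\int_Hf=\int_{H^\perp}\hat f$. We apply this only to even log-concave densities, whose section integrals are continuous at the origin. Their transforms will be integrable on $H^\perp$ by (13).

Let $\phi$ be the indicator of the centered ball of volume 1 in $R^d$. Put $\psi=\hat\phi$ and $A=\phi*\phi$, so that $\hat A=\psi^2$. Let $v_1=2$ and $v_2=\pi$.

Choose even $M$ with $M/N\to3/2$. Let $H\subset R^M$ consist of the $M$ equispaced samples of real trigonometric polynomials of degree at most $m$. Limiting only these samples gives

$$(M/N)^{k/2}\,\mathrm{vol}(K_N)\le v_d^N\int_H\prod_j\phi(x_j)=v_d^N\int_{H^\perp}\prod_j\psi(\xi_j)\le v_d^N\int_{H^\perp}\prod_{j\text{ even}}\psi(\xi_j)^2.$$

The last step uses the Cauchy–Schwarz inequality and shift invariance.

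The space $H^\perp$ occupies $M-N<M/2$ consecutive frequencies. Restriction to even indices therefore maps it onto a shift-invariant space $H_1\subset R^{M/2}$ and divides all norms by $\sqrt2$. The last integral thus equals

$$2^{d(M-N)/2}\int_{H_1}\prod_j\psi(\xi_j)^2=2^{d(M-N)/2}\int_{H_1^\perp}\prod_jA(x_j).$$

Apply (13) to $H_1^\perp$. Its dimension is $N-M/2$, so $p\to3$. By (1),

$$\gamma\le\frac{d\,v_d^{2/d}}{2\pi e}\cdot\frac{2^{3/2}}{3^{3/4}}\Big(\int A^3\Big)^{1/(2d)}.$$

For $d=1$, $A$ is the unit triangle and $\int A^3=\frac12$. For $d=2$, $A=(u-\sin u)/\pi$ at distance $2\pi^{-1/2}\cos(u/2)$ from the origin. Integration by parts gives

$$\int A^3=\frac6{\pi^3}\int_0^\pi(u-\sin u)^2\sin^2u\,du=1-\frac{29}{4\pi^2}.$$

This completes the proof of Theorem 3. ∎

## 6 Conclusions

The high-SNR capacity of the PPL channel is attainable by strictly band-limited and strictly peak-limited codes of polynomial complexity. Table 1 collects the bounds on their power efficiency. The guaranteed gain over the independent-symbol bounds is 5.5 dB for low pass and 9.7 dB for band pass signals.

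**Table 1.** Bounds on the power efficiency $\gamma$.

| Signals | Lower bound of [2], [3] | Conjectured in [4] | Lower bound, this work | Upper bound, this work | Upper bound of [1], [4] |
|---|---|---|---|---|---|
| Low pass | 0.0447 | 0.15 | **0.1596** | **0.2055** | 0.2342 |
| Band pass | 0.0284 | 0.245 | **0.2665** | **0.3277** | 0.3679 |

Future work: We have no closed form for $\gamma$. At a fixed finite SNR the codes attain (5), and we do not claim that they attain $C(\rho)$. The polynomial in Theorem 2 has a high degree, so a practical design would need faster estimates of the conditional probabilities.

## Appendix A. The exact integral

We append four auxiliary components to $x$, so that the enlarged signal has constant magnitude. We then compute the mass of the set of enlarged signals in two ways.

For a smooth map $\Phi$, the expression $\delta(\Phi(u)-v)\,du$ denotes the coarea measure on the part of the fibre where $\Phi$ is a submersion. The coordinates of a real trigonometric polynomial $v$ are its constant coefficient and its complex coefficients of positive index. A delta function of a complex argument is two-dimensional.

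### A.1 The auxiliary components

Let $y=(y_1,y_2)$ be a pair of complex polynomials of degree at most $n$, and put $y^*(z)=z^n\overline{y(1/\bar z)}$. Let $v$ be positive on the circle $z=e^{i\theta}$, and suppose $z^nv(z)$ has $2n$ distinct zeros on the Riemann sphere. We claim that

$$\int\delta(|y|^2-v)\,|y_1(0)|^{2s-2}\,dy=\pi^{n+2}s^{-n-1}F_s(v). \tag{14}$$

On this fibre $y_1,y_2,y_1^*,y_2^*$ have no common zero, since such a zero would be a multiple zero of $z^nv$. Their combinations with coefficients of degree at most $n$ therefore give all polynomials of degree at most $2n$. So the whole fibre is regular.

Let $I_n(v)$ be the integral in (14) with $|y(0)|$ in place of $|y_1(0)|$. By unitary invariance, the left side of (14) is $I_n(v)/s$.

Fix a zero $\zeta$ with $|\zeta|<1$. Write a real trigonometric polynomial $f$ of degree at most $n$ as

$$f=|z-\zeta|^2f_1+\beta z^n+\bar\beta z^{-n},\qquad\deg f_1<n.$$

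The map $(f_1,\beta)\mapsto f$ has a tridiagonal determinant, equal to $(1-|\zeta|^{4n})/(1-|\zeta|^2)$. The map $\beta\mapsto\zeta^nf(\zeta)=\beta\zeta^{2n}+\bar\beta$ has Jacobian $1-|\zeta|^{4n}$. Hence

$$\delta(f)=(1-|\zeta|^2)\,\delta\big(\zeta^nf(\zeta)\big)\,\delta(f_1).$$

For $f=|y|^2-v$ we have $\zeta^nf(\zeta)=y(\zeta)\cdot y^*(\zeta)$, where the product is bilinear. Let $y_a,y_b$ be the components of $y$ in a uniformly random orthonormal basis of $\mathbb C^2$. Then

$$\delta\big(y(\zeta)\cdot y^*(\zeta)\big)=\pi\,E\big[\delta(y_a(\zeta))\,\delta(y_b^*(\zeta))\big].$$

Indeed, $y_a(\zeta)$ is uniform on a disk of area $\pi|y(\zeta)|^2$. When it vanishes, the bilinear product equals $y_b(\zeta)y_b^*(\zeta)$, and $|y_b(\zeta)|=|y(\zeta)|$.

The two delta functions impose $y_a=(z-\zeta)\tilde y_a$ and $y_b=(1-\bar\zeta z)\tilde y_b$, and leave Lebesgue measure on $\tilde y$. On the circle $|y|^2=|z-\zeta|^2|\tilde y|^2$. For fixed $\tilde y$ and a random basis, $|y(0)|^2/|\tilde y(0)|^2$ is uniform on $[|\zeta|^2,1]$. Therefore

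$$I_n(v)=\pi\,\frac{1-|\zeta|^{2s}}s\,I_{n-1}\big(v/|z-\zeta|^2\big).$$

For a constant $\mathcal M$ we have $I_0(\mathcal M)=\pi^2\mathcal M^s$. This proves (14).

### A.2 Proof of Lemma 2

Let $D=d+4$, and let $u$ be an $R^D$-valued trigonometric polynomial of degree at most $m$. For an oriented plane $\Pi$ with orthonormal basis $e_1,e_2$, put

$$u_\Pi=u\cdot e_1+i\,u\cdot e_2,\qquad\nu=(e_1-ie_2)/\sqrt2.$$

Let $t_\Pi(u)$ be the coefficient of $e^{im\theta}$ in $u_\Pi$. Define the measure

$$\lambda_{m,a,\Pi}=\delta(|u|^2-1)\,|t_\Pi(u)|^{2a-2}\,du.$$

Suppose $m\ge1$, and let $c/\sqrt2\in\mathbb C^D$ be the top coefficient of $u$. The top constraint is $c\cdot c/2=0$, and $c\ne0$ at regular points. So $c=t\nu'$ for a unique oriented plane $\Pi'$. By rotation invariance and homogeneity,

$$\delta(c\cdot c/2)\,dc=C_D\,|t|^{2D-6}\,d^2t\,d\Pi'.$$

The component of $u$ orthogonal to $\Pi'$ has degree at most $m-1$. The coefficients $p_j$ of $u_{\Pi'}$ satisfy $p_m=t$ and $p_{-m}=0$. The next constraint is $t\,\bar p_{1-m}=0$, which contributes $|t|^{-2}\delta(p_{1-m})$.

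Consequently $u(\theta)$ is obtained from a polynomial $\tilde u(\theta)$ of degree at most $m-1$ by a rotation through the angle $\theta$ in $\Pi'$. We have $|\tilde u|=|u|$, $t_{\Pi'}(\tilde u)=t$ and $t_\Pi(u)=t\langle\nu',\nu\rangle$. The remaining coordinates give Lebesgue measure on $\tilde u$. Hence

$$\lambda_{m,a,\Pi}(du)=C_D\,|\langle\nu',\nu\rangle|^{2a-2}\,d\Pi'\ \lambda_{m-1,a+d,\Pi'}(d\tilde u). \tag{15}$$

Let $V(a)$ be the mass of $C_D|\langle\nu',\nu\rangle|^{2a-2}d\Pi'$. To find it, integrate $e^{-|c|^2}|\langle c,\nu\rangle|^{2a-2}\delta(c\cdot c/2)$ over $\mathbb C^D$. In the coordinates $(t,\Pi')$ the result is $\pi\,\Gamma(a+d+1)V(a)$.

Alternatively, write $c=\alpha\nu+\beta\bar\nu+c_\perp$, so that $c\cdot c/2=\alpha\beta+c_\perp\cdot c_\perp/2$. Represent the delta function by its Fourier integral. The Gaussian integrals then give

$$\frac{\pi^D\Gamma(a)}{4\pi^2}\int_{\mathbb C}\big(1+|\xi|^2/4\big)^{-a-1-d/2}\,d^2\xi=\frac{\pi^{D-1}\Gamma(a)}{a+d/2}.$$

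Thus

$$V(a)=\frac{\pi^{d+2}\,\Gamma(a)}{(a+d/2)(a+d)\,\Gamma(a+d)}.$$

The mass of $\lambda_{0,a,\Pi}$ is the Beta integral $\pi^{D/2}\Gamma(a)/\Gamma(a+1+d/2)$. Iterate (15) with $a_j=s+jd$. The product telescopes, and $\lambda_{m,s,\Pi_0}$ has mass

$$\pi^{k/2+N+1}\,\frac{\Gamma(s)}{\Gamma(s+k/2)}\prod_{j=1}^N\frac1{s+jd/2}. \tag{16}$$

Now let $x$ be the first $d$ components of $u$, and let $\Pi_0$ be the plane of the next two. Conjugating the last two complex components and multiplying them by $z^m$ gives a pair $y$ as in A.1. Here $n=N-1$ and $|y_1(0)|=|t_{\Pi_0}(u)|$.

By (15), $u$ is parametrized analytically by $m$ oriented planes and a unit vector, with an absolutely continuous measure. On this connected manifold the discriminant of $z^n(1-|x|^2)$ is not identically zero, by A.1. It therefore vanishes only on a null set.

So (14) and Fubini's theorem show that the $x$-marginal of $\lambda_{m,s,\Pi_0}$ is $\pi^{N+1}s^{-N}F_s(1-|x|^2)\,dx$ on $K_N$. Comparison with (16) proves (9). ∎

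### A.3 Proof of Lemma 3

Normalize $\lambda_{m,s,\Pi_0}$ to a probability. By (15), the planes $\Pi_0,\ldots,\Pi_m$ form a Markov chain with transition densities proportional to $|\langle\nu_{j+1},\nu_j\rangle|^{2a_j-2}$. All the rotations are trivial at $\theta=0$. So $u(0)$ is the final unit vector, whose conditional density is proportional to $|u_{\Pi_m}|^{2a_m-2}$.

Let $f$ be a fixed spherical harmonic of degree $\ell$, and let $\bar f(\Pi)$ be its mean on the unit circle of $\Pi$. Constants below may depend on $f$ and $\mu$. Choose a basis adapted to $\Pi_j$, with rotation generators $L_{\alpha\beta}$, and write

$$\Pi_{j+1}=\exp\Big(\sum_{\alpha\le2<\beta}S_{\alpha\beta}L_{\alpha\beta}\Big)\Pi_j.$$

Then $|\langle\nu_{j+1},\nu_j\rangle|^2=1-\frac12\sum S_{\alpha\beta}^2+O(|S|^4)$, and this quantity equals 1 only when $\Pi_{j+1}=\Pi_j$. By Laplace's method, $S$ has mean zero, covariance $I/a_j+O(N^{-2})$ and third absolute moments $O(N^{-3/2})$.

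The spherical Laplacian is the sum of all $L_{\alpha\beta}^2$ with $\alpha<\beta$. The term $L_{12}^2f$ has mean zero on the circle, and the terms with $\alpha>2$ vanish on it. Hence

$$E\big[\bar f(\Pi_{j+1})\,\big|\,\Pi_j\big]=\Big(1-\frac{\ell(\ell+d+2)}{2a_j}\Big)\bar f(\Pi_j)+O(N^{-3/2}).$$

We also have $E[f(u(0))|\Pi_m]=\bar f(\Pi_m)+o(1)$, and

$$\sum_{j<m}\frac1{a_j}\to\tau=\frac1d\log\Big(1+\frac1\mu\Big).$$

So $u(0)$ converges in law to spherical Brownian motion at time $\tau$, started uniformly on the circle of $\Pi_0$. The limit has a bounded density.

Under the uniform law on the sphere, $X=|x(0)|^2$ has the Beta$(d/2,2)$ distribution. Let $P_\ell$ be its orthogonal polynomials, with $P_\ell(0)=1$. They are spherical harmonics of degree $2\ell$, so in the limit $EP_\ell(X)=e^{-\ell(2\ell+d+2)\tau}$.

Put $a=d/2$, and write $(a)_\ell$ for the rising factorial. For $\ell\ge1$, Rodrigues' formula gives the inner products for the Beta law:

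$$\langle-\log(1-X),P_\ell\rangle=\frac{(-1)^\ell(\ell-1)!}{(a+2)_\ell},\qquad\langle P_\ell,P_\ell\rangle=\frac{\ell!\,(\ell+1)!}{(a)_\ell\,(a+2)_{\ell-1}\,(2\ell+a+1)}.$$

Fatou's lemma and Parseval's identity now yield

$$\liminf\Lambda_N\ge c_0+\sum_{\ell\ge1}(-1)^\ell\,\frac{(a)_\ell}{(\ell+1)!}\Big(\frac1\ell+\frac1{\ell+a+1}\Big)e^{-\ell(2\ell+d+2)\tau}.$$

Here $c_0$ is the Beta mean of $-\log(1-X)$. It equals $\frac53-2\log2$ for $d=1$ and $\frac12$ for $d=2$. The terms of the series alternate and decrease in modulus, so stopping at $\ell=1$ gives the lower bound $\Lambda$. ∎

## Appendix B. Proof of Lemma 1

The entropies in the lemma are those of the synthetic channels of the symmetric channel $V\mapsto(V\oplus B,S)$ with uniform input [7]. By quantization we may assume that $S$ takes finitely many values, since no constant below depends on the alphabet.

Follow a uniformly random branch of the polar recursion. Let $H$ be the conditional entropy and $z$ the Bhattacharyya parameter. By [8, Lemma 8], each step multiplies $E\sqrt{H(1-H)}$ by at most an absolute constant $\beta<1$. We also use the relations [8], [9]

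$$z^2\le H\le z,\qquad z^+=z^2,\qquad z\sqrt{2-z^2}\le z^-\le2z.$$

After $\nu_1$ steps, Markov's inequality shows that one of $z$ and $1-z^2$ is $O(\beta^{\nu_1/2})$, except with probability $O(\beta^{\nu_1/2})$. At each later step this quantity is at most squared on one branch and at most doubled on the other.

Split $\nu=\nu_1+\nu_2$, with $\nu_2$ a sufficiently small fixed fraction of $\nu$. For large $\nu$, the small quantity times $2^{\nu_2}$ is then at most $\frac12$. If the last $\nu_2$ steps contain $i$ squarings, its final value is at most $2^{-2^i}$.

By Hoeffding's inequality, $i\ge\nu_2/3$ except with probability exponentially small in $\nu$. For large $n$ the final value is then below $n^{-8}$. Since $H\le z$ and $1-H\le1-z^2$, the lemma follows. ∎
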